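# HOW MUCH EVIDENCE MUST BE IGNORED TO KEEP SUNSPOTS OUT?

Claude

*Autonomous unpublished manuscript*

Woodford (1990) showed that one adaptive rule leads the Azariadis economy with taste shocks away from an unstable monetary steady state. We prove a lower bound that holds in this economy for every learning behavior that keeps labor supply within his bounds. On almost every path that converges to an unstable stationary equilibrium, agents must infinitely often forgo sample-average utility of order at least $(\log\log t)/t$, relative to the action that best fits their data. For an unstable steady state and a two-state sunspot we find the exact constant. Above it, consistent rules can preserve the steady state with probability close to one. In the same case we find the critical mass of sunspot watchers when the other agents use the sunspot only if it passes a Schwarz-type test. This mass is exactly half of that needed when the others never use it, and it lies between one quarter and one half.

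KEYWORDS: Sunspots, learning, model selection, law of the iterated logarithm, overlapping generations.

WOODFORD (1990) SHOWED that a belief in sunspots can be acquired from experience. His agents live in the economy of Azariadis (1981), perturbed by taste shocks, and use a Robbins–Monro algorithm to estimate their best labor supply in each sunspot state. In a regular economy with two sunspot states and an unstable monetary steady state, they reach a sunspot equilibrium with probability one (his Proposition 4). If only a small fraction of them attend to the sunspot, the steady state is locally stable (his Proposition 8).

Each result rests on an extreme attitude toward evidence. The agents of the first act upon every sample correlation, however slight. The majority in the second act upon none, however strong. Woodford warns that other reasonable rules might lead to other conclusions. We determine how much skepticism the first result can withstand, and how much the second requires.

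To do so without selecting a rule, we measure any behavior by its *shortfall* $\delta_t$. This is the amount by which the action taken at date $t$ does worse than the best action, on average over past occurrences of the current sunspot state. Our main result is that convergence to an unstable equilibrium almost surely requires

$$\limsup_{t\to\infty}\frac{t\,\delta_t}{\log\log t}\ \ge\ \kappa>0 .$$

This holds for any finite number of sunspot states. Agents may differ, may know the model, and may coordinate in defense of the equilibrium. For the steady state and two sunspot states we compute the best constant. Under additional conditions (a reversible sunspot process, relative risk aversion above one, and finitely many equilibria), every behavior that stays below the bound for an unstable steady state leads to a sunspot equilibrium.

We then return to two states and an unstable steady state, and let the majority of Proposition 8 use the sunspot whenever its past value exceeds a penalty. With few watchers, a penalty of order $\log\log t$ protects the steady state. Once the watchers exceed half of the fraction needed for local instability, the penalty must grow like a power of $t$. A minority too small to destabilize the economy can thus generate enough evidence to persuade everyone else.

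Later work on learning sunspots has mostly studied specified algorithms or expectational stability; see Evans and Honkapohja (1994, 2003), Berardi (2015), McGough and Nakagawa (2019), and Branch, McGough, and Zhu (2022). The closest general results are the nonconvergence theorems of Pemantle (1990), Brandière and Duflo (1996), and Raimond and Tarrès (2023). The latter two allow square-summable perturbations of an algorithm. In our terms this corresponds to $\sum_t\delta_t<\infty$, which permits occasional large shortfalls but excludes even $\delta_t=1/t$. In the other direction, Fudenberg and Kreps (1993) showed that behavior with vanishing optimization errors can sustain any Nash equilibrium with high probability. Our construction is a quantitative version of their idea, and our lower bound identifies the rate at which it ceases to work.

The order $\log\log t$ is familiar from Hannan and Quinn (1979), whose data do not respond to the model selected. Specification testing by learning agents is studied by Bray and Savin (1986) and Cho and Kasa (2015). A feedback coefficient of one half marks the onset of slow convergence in Marcet and Sargent (1995), and is also a threshold in Cho and Kasa (2017). The same number underlies our critical mass.

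Section 1 recalls the model, and Section 2 defines the shortfall. Section 3 presents the lower bound and shows that it is sharp. Section 4 treats the critical mass, and Section 5 concludes. The theorems are proved in the Appendix.

## 1. THE AZARIADIS MODEL AND ITS UNSTABLE EQUILIBRIA

An agent born at date $t\ge1$ supplies labor $n$, holds the proceeds as money, and obtains utility $u(nR_{t+1})-v(n)+\varepsilon_tn$. The money stock is constant, so the return on money is $R_{t+1}=n_{t+1}/n_t$, where $n_t$ is average labor supply. We retain Woodford's assumptions throughout.

ASSUMPTION (A.1): *The functions $u$ and $v$ are $C^2$ on $(0,\infty)$ and $[0,\hat n)$ respectively, with $u',v',v''>0$ and $u''<0$. Also $u'(c)\to\infty$ as $c\to0$, and $v'(n)\to\infty$ as $n\to\hat n<\infty$.*

ASSUMPTION (A.2): *The sunspot $s_t$, $t\ge0$, is a Markov chain on $\{1,\dots,m\}$ whose transition matrix $\Pi=(\pi_{jk})$ has positive entries. The shocks $\varepsilon_t$ are i.i.d., bounded, and independent of the sunspot, with mean zero and variance $\sigma^2>0$. The shock $\varepsilon_t$ is observed after $n_t$ is chosen.*

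Let $q$ be the stationary distribution of $\Pi$. Write $g(n,R)=Ru'(nR)-v'(n)$, and for a vector $n$ put

$$F_j(n)=\sum_k\pi_{jk}\,g(n_j,n_k/n_j). \tag{1.1}$$

Woodford's Lemmas 1 and 2 provide an interval $N=[\underline n,\bar n]\subset(0,\hat n)$ such that, on $N^m$,

$$F_j(n)>0\ \text{ if } n_j=\underline n,\qquad F_j(n)<0\ \text{ if } n_j=\bar n. \tag{1.2}$$

As he does, we confine labor supply to $N$. A stationary rational expectations equilibrium (s.r.e.e.) is a zero of $F$ in $N^m$. The monetary steady state has all components equal to the solution $n^*$ of $u'=v'$, and is also denoted by $n^*$. Every other s.r.e.e. is a sunspot equilibrium.

At an s.r.e.e. $n^0$ define

$$C_j=-\sum_k\pi_{jk}\,g_n(n_j^0,n_k^0/n_j^0)>0,\qquad M=I+\operatorname{diag}(C_j)^{-1}DF(n^0).$$

The matrix $M$ is the derivative of an agent's best plan with respect to the plan followed by everyone else. We call $n^0$ *unstable* if $M$ has an eigenvalue with real part greater than one. Woodford's condition $\Delta(n^0)\equiv(-1)^m\det DF(n^0)<0$ implies $\det(I-M)<0$, and hence instability.

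At the steady state, each $C_j$ equals $C=v''(n^*)-u''(n^*)$, so our notion of instability agrees with his. There

$$M=\eta(I-\Pi),\qquad \eta=-\frac{u'(n^*)+n^*u''(n^*)}{n^*C}<1 .$$

When $m=2$ the eigenvalues of this matrix are zero and

$$a=\eta(\pi_{12}+\pi_{21})<2. \tag{1.3}$$

In that case $\Delta(n^*)<0$ if and only if $a>1$.

## 2. LEARNING BEHAVIOR AND ITS SHORTFALL

A *behavior* is any sequence of measurable functions giving $n_t\in N$ in terms of the sunspots up to date $t$, the shocks before date $t$, and a randomizing device independent of both processes. The economy *converges to* $n^0$ if $n_t-n^0_{s_t}\to0$.

With Woodford's timing, the record available for state $j$ at date $t$ consists of the dates $I_{jt}=\{1\le r\le t-2:s_r=j\}$. The average utility that supply $n$ would have earned on those dates is

$$W_{jt}(n)=\frac1{|I_{jt}|}\sum_{r\in I_{jt}}\big[u(nR_{r+1})-v(n)+\varepsilon_rn\big].$$

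Let $b_{jt}$ maximize $W_{jt}$ on $N$, and let $b_t=(b_{1t},\dots,b_{mt})$. While $I_{jt}$ is empty, set $W_{jt}=0$ and $b_{jt}=n^*$. The *shortfall* is

$$\delta_t=W_{jt}(b_{jt})-W_{jt}(n_t),\qquad j=s_t. \tag{2.1}$$

If agents act differently, concavity implies that the average of their individual shortfalls is at least $\delta_t$. A lower bound on $\delta_t$ therefore applies to heterogeneous populations.

An agent who maximizes sample utility has shortfall zero. An agent who chooses a plan in $N^m$ to maximize total sample utility less a bounded penalty has shortfall $O(1/t)$. This covers shrinkage toward the steady state by a fixed quadratic penalty. It also covers a fixed charge for using the sunspot, in the manner of Akaike's criterion.

Woodford asks that a rule be *consistent*. Suppose the pairs $(R_{r+1},\varepsilon_r)$ observed in each state were independent draws from a fixed distribution with compact support in $(0,\infty)\times\mathbb R$. Then the rule's action in that state should converge almost surely to the optimal one. By the law of large numbers and strong concavity, any rule that guarantees $\delta_t\to0$ on all data is consistent.

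## 3. CONVERGENCE RESULTS

THEOREM 1: *Let $n^0$ be an unstable s.r.e.e. There is a constant $\kappa(n^0)>0$ such that, for every behavior,*

$$\limsup_{t\to\infty}\frac{t\,\delta_t}{\log\log t}\ \ge\ \kappa(n^0) \tag{3.1}$$

*almost surely on the event that the economy converges to $n^0$. If $m=2$ and $a>1$, one may take $\kappa(n^*)$ equal to*

$$\kappa^*=\frac{(2a-1)\,\sigma^2}{16\,a^2\,C\,q_1q_2}. \tag{3.2}$$

The reason is that an economy can stay near an unstable equilibrium only if its position at date $T$ offsets a discounted sum of the shocks still to come. Agents can correct a mismatch by deviating from $b_t$, but a small shortfall permits only a small correction. The past must therefore predict that sum to within a certain margin. If (3.1) fails, the margin is missed with probability at least $1/\log T$. These probabilities have an infinite sum along a geometric sequence of dates.

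The next result says where the economy goes instead. Its reversibility hypothesis, $q_j\pi_{jk}=q_k\pi_{kj}$, is automatic when $m=2$. Its finiteness hypothesis follows from Woodford's generic regularity condition (R).

THEOREM 2: *Suppose that the sunspot process is reversible, that $u'(c)+cu''(c)<0$ on $N$, that there are finitely many s.r.e.e., and that the steady state is unstable. For every behavior:*

*(i) Almost surely on the event $\delta_t\to0$, the economy converges to an s.r.e.e.*

*(ii) If $\limsup t\delta_t/\log\log t<\kappa(n^*)$ almost surely, it converges to a sunspot equilibrium with probability one.*

*(iii) If $\delta_t\le\bar\delta_t$ for all $t$ almost surely, where $\bar\delta_t\to0$ is nonrandom, it converges to a sunspot equilibrium with positive probability.*

Part (ii) gives Woodford's conclusion for all of the penalized rules of Section 2, however large the bounded penalty. Part (iii) says that no uniformly vanishing shortfall, however slowly it vanishes, makes the steady state certain.

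To see that $\kappa^*$ cannot be raised, let $m=2$ and consider the following *contrarian rule*. Agents supply $n^*$ before a starting date $T\ge16$. At a date $t\ge T$ with $s_t=j$ they form the interval

$$\{n\in N:\ W_{jt}(n)\ge W_{jt}(b_{jt})-\kappa\,t^{-1}\log\log t\}.$$

They choose its lower endpoint if $b_{jt}$ exceeds the estimate for the other state, and its upper endpoint otherwise. This rule guarantees $\delta_t\le\kappa\,t^{-1}\log\log t$ for all $t\ge T$, and so is consistent.

THEOREM 3: *Let $m=2$, $a>1$, and $\kappa>\kappa^*$. Under the contrarian rule, the probability that the economy converges to the monetary steady state tends to one as $T\to\infty$.*

## 4. THE CRITICAL MASS OF SUNSPOT WATCHERS

Let $m=2$ and $a>1$. Suppose first that a fraction $\alpha$ of agents watch the sunspot and the rest never do. The eigenvalues computed in Woodford's Proposition 8 are then positive multiples of $-1$ and $\alpha a-1$. The steady state loses local stability at $\alpha=1/a$, which by (1.3) always exceeds one half.

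Now let the others be open to persuasion. Let $b_{0t}$ maximize the pooled utility $\sum_j|I_{jt}|W_{jt}(n)$ on $N$, with $b_{0t}=n^*$ while the record is empty. The total gain from conditioning on the sunspot, judged on the record, is

$$L_t=\sum_j|I_{jt}|\,\big[W_{jt}(b_{jt})-W_{jt}(b_{0t})\big].$$

Fix a nonrandom sequence of penalties $P_t\ge0$. Everyone supplies $n^*$ before a starting date $T$. From then on the watchers supply $b_{s_t,t}$. The others supply $b_{s_t,t}$ if $L_t>P_t$, and $b_{0t}$ otherwise.

We say that the steady state *survives* if the probability of converging to it tends to one as $T\to\infty$. It *fails* if that probability is zero for every $T$.

THEOREM 4: *Let $m=2$ and $a>1$, and put $\beta=\alpha a$.*

*(i) Suppose $\beta<1/2$, and let $P^*=\sigma^2/[C(1-2\beta)]$. The steady state fails if $\limsup P_t/\log\log t<P^*$. It survives if $\liminf P_t/\log\log t>P^*$.*

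*(ii) Suppose $\beta>1/2$. The steady state fails if $P_t=O(t^\gamma)$ for some $\gamma<\min\{2\beta-1,1\}$. If $\beta<1$, it survives when $P_t\ge t^\gamma$ for all large $t$, for some $\gamma>2\beta-1$.*

In the cases of failure $\delta_t\le P_t/|I_{s_t,t}|\to0$. Under the hypotheses of Theorem 2 the economy then converges to a sunspot equilibrium with probability one.

COROLLARY: *Let $m=2$ and $a>1$, and let $P_t$ be any positive multiple of $\log t$, as in the criterion of Schwarz (1978). The steady state survives if $\alpha<1/(2a)$ and fails if $\alpha>1/(2a)$. The critical fraction lies strictly between $1/4$ and $1/2$.*

The reason for the factor of two is as follows. When $1/2<\alpha a<1$ and only the watchers act, the estimated effect of the sunspot dies out roughly like $t^{\alpha a-1}$. Its standard error dies out faster, like $t^{-1/2}$. The effect thus becomes statistically significant even as it becomes economically negligible. Once the others act on it, the feedback coefficient rises from $\alpha a$ to $a$, and the effect grows.

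For example, take $u(c)=-c^{-4}/4$, $v(n)=-\log(2-n)$, and $\pi_{12}=\pi_{21}=0.9$. Then $n^*=1$, $C=6$, and $a=6/5$. The critical mass is $5/6$ if the others never use the sunspot, and $5/12$ if they apply a Schwarz penalty.

## 5. CONCLUSION

Woodford's instability result does not depend on the form of his algorithm. With two sunspot states, it holds for every behavior whose shortfall is asymptotically below $\kappa^*(\log\log t)/t$, and it fails for consistent rules with any larger constant. His stability result for a minority of watchers depends more heavily on the rule. Over half of the range in which the steady state is locally stable, the other agents can preserve it only by using a penalty that grows like a power of the sample size.

We have not found the best constant in Theorem 1 beyond the two-state steady state, nor treated the boundary cases of Theorems 3 and 4. All of the results are asymptotic, and they do not assert that departure from the steady state is quick.

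## APPENDIX

Put $\phi_t=(t^{-1}\log\log t)^{1/2}$ and $\psi_t=t\phi_t$ for $t\ge16$, and extend both as constants to smaller $t$. Both $\phi_t$ and $t^{-3/4}\psi_t$ are nonincreasing. Write $1_{jr}$ for the indicator of $s_r=j$, and set $e_t=n_t-b_{s_t,t}$. Expectations of functions of the sunspot refer to its stationary law. The constant $K$ may change from line to line.

LEMMA 1: *Almost every sunspot path has the following property. For each function $\chi_r=\chi(s_{r-1},s_r,s_{r+1})$ there are numbers $\theta_r\to0$ such that, whenever $|h_r|\le K$ and $|h_{r+1}-h_r|\le K/r$ for all $r$,*

$$\Big|\sum_{r<t}(\chi_r-\mathbb E\chi)h_r\Big|\le\sum_{r<t}\theta_r|h_r|+K't^{1/4}.$$

*Here $K'$ depends only on $K$ and $\chi$.*

PROOF: By linearity it suffices to treat finitely many indicator functions. Divide time into blocks $[i^{4/3},(i+1)^{4/3})$, so that the block containing $r$ has length of order $r^{1/4}$. For a finite chain with positive transitions, the probability that a block average deviates from its mean by a fixed amount is exponentially small in the length. By Borel–Cantelli, the block averages of $\chi_r-\mathbb E\chi$ tend to zero.

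On each complete block, replace $h_r$ by its value of least modulus. This costs $O(r^{-3/4})$ per term. The last, incomplete block contributes $O(t^{1/4})$. *Q.E.D.*

From now on we condition on such a path and on the randomizing device. This suffices by Fubini's theorem and bounded convergence. Then $n_t$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$.

Once every state has entered the record, $-W_{jt}''$ is bounded above and away from zero on $N$. Hence

$$|b_{t+1}-b_t|\le K/t,\qquad e_t^2\le K\delta_t. \tag{a.1}$$

By the law of the iterated logarithm, almost surely

$$\sum_{r<t}1_{jr}\varepsilon_r=O(\psi_t)\quad\text{for each }j. \tag{a.2}$$

We also use the Berry–Esseen theorem. Let $X_T$ be a sum of independent, uniformly bounded, centered variables, with variance $\sigma_T^2$ of exact order $T$. Then the distribution function of $X_T/\sigma_T$ is within $O(T^{-1/2})$ of the standard normal one. Consequently, for fixed $c<1$, either sign, and all large $T$,

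$$\Pr\big(\pm X_T>c\,\sigma_T\sqrt{2\log\log T}\big)\ge1/\log T. \tag{a.3}$$

**PROOF OF THEOREM 1:** Let $A_{jk}$ and $B_{jk}$ be the derivatives of $g(n,x'/x)$ with respect to $x$ and $x'$, evaluated at $(n,x,x')=(n_j^0,n_j^0,n_k^0)$. Put

$$\chi_{jr}=1_{jr}A_{s_rs_{r+1}}+1_{j,r-1}B_{s_{r-1}s_r}.$$

Differentiating (1.1) shows that

$$\mathbb E[\chi_{jr}1_{kr}]=q_jC_jM_{jk}. \tag{a.4}$$

Let $p$ be a left eigenvector of $M$ whose eigenvalue $a$ has real part $a_0>1$, with $p$ real if $a$ is real. Define

$$\ell_j=\frac{p_j}{q_jC_j},\qquad \chi_r=\sum_j\ell_j\chi_{jr},\qquad \Sigma=\sigma^2\sum_jq_j|\ell_j|^2,\qquad \Lambda=\mathbb E\big[|\chi_r|\,C_{s_r}^{-1/2}\big].$$

By (a.4), $\mathbb E[\chi_r1_{kr}]=ap_k$, so $\Lambda>0$. We prove the theorem with

$$\kappa(n^0)=\frac{(2a_0-1)\Sigma}{4\Lambda^2} \tag{a.5}$$

if $a$ is real, and with half of this value otherwise.

Fix $0<\kappa<\kappa(n^0)$. Suppose that, with positive probability, the economy converges to $n^0$ and the limit superior in (3.1) is less than $\kappa$. On such paths (a.2) gives $W'_{jt}(n)\to\sum_k\pi_{jk}g(n,n_k^0/n_j^0)$, and the second derivatives converge uniformly. Thus $b_t\to n^0$ and $\delta_t=(C_{s_t}/2+o(1))e_t^2$.

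By Egorov's theorem there is a set $\mathcal E$ of shock sequences, of positive probability, on which the convergence of $n_t$ and $b_t$ and the bound (a.2) are uniform, and on which

$$|e_t|\le(2\kappa/C_{s_t})^{1/2}\phi_t \tag{a.6}$$

from some fixed date on.

*Step 1: Two continuations of one history.* Take two sequences in $\mathcal E$ that agree before date $T$, and let a tilde denote the difference between corresponding quantities. Then $\tilde n_r$, $\tilde b_r$, and $\tilde e_r$ vanish for $r\le T$. In Steps 1–3, $o(1)$ refers to $T\to\infty$, uniformly over such pairs and over $t\ge T$.

For large $T$ the maximizers are interior, so

$$\sum_{r\in I_{jt}}\big[g(b_{jt},n_{r+1}/n_r)+\varepsilon_r\big]=0. \tag{a.7}$$

Subtract the two versions of (a.7) and apply the mean value theorem. The coefficient of $\tilde b_{jt}$ is $-t(q_jC_j+o(1))$. Hence

$$q_jC_j\,t\,\tilde b_{jt}=\sum_{r<t}\big(1_{jr}\tilde\varepsilon_r+\chi_{jr}\tilde n_r\big)+o(1)\Big(t|\tilde b_t|+\sum_{r<t}|\tilde n_r|\Big)+O(1).$$

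Substitute $\tilde n_r=\sum_k1_{kr}\tilde b_{kr}+\tilde e_r$, and apply Lemma 1 together with (a.1) and (a.4). The result is

$$t\,\tilde b_t=MS_t+\sum_{r<t}h_r+\zeta_t, \tag{a.8}$$

where

$$S_t=\sum_{r<t}\tilde b_r,\qquad h_{jr}=\frac{1_{jr}\tilde\varepsilon_r+\chi_{jr}\tilde e_r}{q_jC_j},\qquad |\zeta_t|\le o(1)\,t\Big(\phi_T+\max_{r\le t}|\tilde b_r|\Big).$$

By (a.2) and (a.6), $|\sum_{r<t}h_r|\le K\psi_t\le Kt\phi_T$.

*Step 2: The continuations stay close.* We use the Lyapunov–Perron method. Choose $\gamma\in(0,a_0-1)$ so that no eigenvalue of $M$ has real part $1+\gamma$. Let $\|\tilde b\|=\sup_{t\ge T}(T/t)^\gamma|\tilde b_t|$, which is finite. By (a.8),

$$S_{t+1}=(I+M/t)S_t+d_t,\qquad S_T=0,\qquad d_t=t^{-1}\Big(\sum_{r<t}h_r+\zeta_t\Big). \tag{a.9}$$

Here $|d_t|\le\mu(t/T)^\gamma$, with $\mu=K\phi_T+o(1)\|\tilde b\|$.

Split the space into the invariant subspaces of $M$ for eigenvalues with real part below and above $1+\gamma$. For some $\nu>0$, the product of the matrices $I+M/i$ from date $r$ to date $t\ge r$ has norm at most $K(t/r)^{1+\gamma-\nu}$ on the first subspace. On the second, the inverse product from $r$ back to $t\le r$ has norm at most $K(t/r)^{1+\gamma+\nu}$.

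Solve (a.9) forward from $T$ on the first subspace, and backward from infinity on the second. The term at infinity vanishes because $S_r=O(r)$. Summation gives $|S_t|\le K\mu\,t(t/T)^\gamma$. Then (a.8) gives $\|\tilde b\|\le K\mu$, and so $\|\tilde b\|\le K\phi_T$ for large $T$. In particular

$$|\zeta_t|\le o(1)\,\phi_T\,t\,(t/T)^\gamma. \tag{a.10}$$

*Step 3: The past confines the future shocks.* Let

$$w_t=\prod_{i=T}^t(1+a/i)^{-1}=(1+o(1))(T/t)^a.$$

Multiply (a.9) by $w_tp$ and sum over $t$. The sum telescopes, and $w_tS_{t+1}\to0$, so $\sum_{t\ge T}w_t\,p\,d_t=0$. Now $\sum_{t>r}w_t/t=w_r/a$. By (a.10), the terms in $\zeta_t$ contribute $o(\psi_T)$. Therefore

$$\sum_{r\ge T}w_r\big(\ell_{s_r}\tilde\varepsilon_r+\chi_r\tilde e_r\big)=o(\psi_T).$$

Apply (a.6) to both sequences. Since the time averages of $|\chi_r|C_{s_r}^{-1/2}$ converge to $\Lambda$,

$$\Big|\sum_{r\ge T}w_r\ell_{s_r}\tilde\varepsilon_r\Big|\le\Big(\frac{2\sqrt{2\kappa}\,\Lambda}{a_0-1/2}+o(1)\Big)\psi_T. \tag{a.11}$$

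For an integer $Q\ge2$, summation by parts and (a.2) bound the part of this sum with $r\ge QT$ by $KQ^{-1/4}\psi_T$.

Let $X_T$ be the real or the imaginary part of $\sum_{T\le r<QT}w_r\ell_{s_r}\varepsilon_r$, whichever has the larger variance $\sigma_T^2$. The two variances add up to

$$(1+o(1))\,\frac{\Sigma\,(1-Q^{1-2a_0})}{2a_0-1}\,T,$$

and the second is zero if $a$ is real. Since $\kappa<\kappa(n^0)$, (a.5) and (a.11) allow us to fix $Q$ and $c<1$ with the following property. For all large $T$, any two sequences in $\mathcal E$ that agree before $T$ satisfy

$$|\tilde X_T|\le2c\,\sigma_T\sqrt{2\log\log T}. \tag{a.12}$$

*Step 4: Contradiction.* Let $\mathcal H_T$ be the event that the shocks before $T$ admit a set of continuations in $\mathcal E$ of positive probability. Up to null sets, $\mathcal E\subset\mathcal H_{QT}\subset\mathcal H_T$.

Given the shocks before $T$, (a.12) shows that $\mathcal H_{QT}$ is disjoint from at least one of the two events in (a.3). Since $X_T$ is independent of those shocks,

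$$\Pr(\mathcal H_{QT})\le(1-1/\log T)\Pr(\mathcal H_T).$$

Iterating along $T=Q^i$ gives $\Pr(\mathcal E)=0$, a contradiction. This proves (3.1).

Finally, let $m=2$ and $n^0=n^*$. Then $p=(1,-1)$ and $A_{jk}=-B_{jk}=\eta C$. Thus $\chi_r$ equals $\eta/(q_1q_2)$ on a switch into state 1, the negative of this on a switch into state 2, and zero otherwise. Each kind of switch has frequency $q_1q_2(\pi_{12}+\pi_{21})$. Hence

$$\mathbb E|\chi_r|=2a,\qquad \Lambda=\frac{2a}{\sqrt C},\qquad \Sigma=\frac{\sigma^2}{C^2q_1q_2}, \tag{a.13}$$

and (a.5) becomes (3.2). *Q.E.D.*

**PROOF OF THEOREM 2:** We pass to limits in logarithmic time, as in Benaïm (1999), and use a Lyapunov function of the type introduced by Cohen and Grossberg (1983).

*Limit paths.* Consider histories indexed by $i$, with $e_t\to0$ uniformly in $i$, and dates $t_i\to\infty$. Suppose that, for all $j$ and $\tau$,

$$t_i^{-1}\sum_{r<t_ie^\tau}1_{jr}\varepsilon_r\to q_j\int_{-\infty}^\tau e^z\mu_j(z)\,dz.$$

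Here $\mu$ is a step function, with $\sup|\mu_j|$ less than the minimum of $|F_j|$ on the faces in (1.2).

By (a.1), a subsequence of the functions $b_{\lfloor t_ie^\tau\rfloor}$ converges locally uniformly on $\mathbb R$ to a Lipschitz path $b(\tau)$. By Lemma 1, the corresponding derivatives $W'_{jt}(n)$ converge to

$$\Phi_j(\tau,n)=\int_{-\infty}^\tau e^{z-\tau}\Big[\sum_k\pi_{jk}\,g\big(n,b_k(z)/b_j(z)\big)+\mu_j(z)\Big]dz.$$

Whenever $\Phi_j(\tau,\underline n)\le0$, we have $b_j(\tau)=\underline n$. Then $\partial_\tau\Phi_j(\tau,\underline n)=-\Phi_j+F_j(b)+\mu_j$ exceeds a positive constant. Following time backward would make $\Phi_j$ unbounded, which is impossible. The same reasoning applies at $\bar n$.

So $b(\tau)$ is interior and $\Phi_j(\tau,b_j(\tau))=0$. By the implicit function theorem, away from the jumps of $\mu$,

$$\dot b_j=\frac{F_j(b)+\mu_j}{H_j},\qquad H_j=-\partial_n\Phi_j(\tau,b_j), \tag{b.1}$$

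and $H_j$ is bounded above and away from zero.

Let $U(c)=cu'(c)$ and

$$V(n)=\sum_jq_j\int_{n^*}^{n_j}xv'(x)U'(x)\,dx-\frac12\sum_{j,k}q_j\pi_{jk}U(n_j)U(n_k).$$

Reversibility gives $\partial_jV=-q_jn_jU'(n_j)F_j(n)$, and $U'<0$ by hypothesis. Thus, where $\mu=0$, the function $V$ increases strictly along a limit path except at an s.r.e.e.

*Parts (i) and (ii).* Take one history satisfying (a.2) and $\delta_t\to0$, so that $\mu=0$. Suppose $V(b_t)$ does not converge. Choose $V_2<V_1$ strictly between its lower and upper limits, with $V_1$ not the value of $V$ at any s.r.e.e.

There are infinitely many descents from $V_1$ to $V_2$. Let $t_i$ be the last date in the $i$th descent at which $V(b_t)\ge V_1$. By (a.1), the rest of the descent takes at least a fixed amount of logarithmic time. A limit path therefore has $V(b(0))=V_1$ and $V(b(\tau))\le V_1$ for small $\tau>0$, a contradiction.

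Hence $V(b_t)$ converges. It follows that $V$ is constant on limit paths, and that every limit point of $b_t$ is an s.r.e.e. These are finite in number and the steps of $b_t$ vanish, so $b_t$ converges. This proves (i). Part (ii) follows from Theorem 1.

*Part (iii).* If the claim is false, then by (i) the economy converges to $n^*$ almost surely. By reversibility, $Mx=ax$ for a real vector $x\ne0$ and a real $a>1$. For small $\theta>0$, let $\varepsilon_r^+$ be new independent shocks with density $1+\theta x_{s_r}\varepsilon/\sigma^2$ relative to the law of $\varepsilon_r$. Their means are $\theta x_{s_r}$.

Define history $T$ by using $\varepsilon_r^+$ in place of $\varepsilon_r$ for $T\le r<2T$. Its law is absolutely continuous with respect to the original law. We can therefore fix a realization for which the original history and every history $T$ converge to $n^*$ and satisfy $\delta_t\le\bar\delta_t$. We may also require both shock sequences to obey the law of large numbers in each state.

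First take a limit path based at the dates $T$. It equals $n^*$ for $\tau\le0$, and has $\mu=\theta x$ on $(0,\log2)$. On that interval Gronwall's inequality gives $b-n^*=O(\theta)$, so $H_j=C+o(1)$ as $\theta\to0$. By (b.1),

$$b(\log2)=n^*+\theta\,\frac{2^{a-1}-1}{C(a-1)}\,x+o(\theta),$$

uniformly over such limit paths. Since $DF(n^*)x=C(a-1)x$, the formula for $\partial_jV$ shows that $V(b(\log2))>V(n^*)$, provided $\theta$ was chosen small enough.

Choose $V_1$ between these two values and different from the value at every s.r.e.e. In infinitely many histories $T$ there is a last date $t_T\ge2T$ with $V(b_t)\ge V_1$. Take a limit path based at these dates, along a subsequence on which $T/t_T$ converges. It has $V(b(0))=V_1$. For $\tau>0$ it has $\mu=0$ and $V(b(\tau))\le V_1$, which is again a contradiction. *Q.E.D.*

**RESCALING AT THE TWO-STATE STEADY STATE:** For the remaining proofs let $m=2$ and $a>1$, with $\ell$, $\chi_r$, and $\Sigma$ as in (a.13). Put

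$$y_t=t(b_{1t}-b_{2t}),\qquad \xi_t=\sum_{r<t}\ell_{s_r}\varepsilon_r,\qquad y_0=\xi_0=0.$$

The increments of $y_t$ are bounded, by (a.1). The terms of $\xi_t$ are independent, centered, and uniformly bounded, and its variance is asymptotic to $\Sigma t$. The functional law of the iterated logarithm (Strassen (1964, 1967)) therefore gives the following, almost surely.

(S) *Every sequence $t_i\to\infty$ has a subsequence along which $\xi_{\lfloor\rho t_i\rfloor}/\psi_{t_i}$ converges, locally uniformly in $\rho\ge0$, to an absolutely continuous function $f$ with $f(0)=0$ and $\int_0^\infty f'^2\le2\Sigma$.*

Next, $|n_{r+1}-n_r|\le|y_r|/r+|e_r|+|e_{r+1}|+K/r$, and $|g(n^*,R)|\le K|R-1|$. These inequalities and (a.2) bound $W'_{jt}(n^*)$. Strong concavity then yields, for any labor supply path,

$$t\,|b_t-n^*|\le K\Big(\psi_t+\sum_{r<t}\big(|y_r|/r+|e_r|\big)\Big). \tag{c.1}$$

A *scale* $\omega_t$ is either $t^\nu$ with $1/2<\nu<1$, or $\psi_t$, in which case we put $\nu=1/2$.

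LEMMA 2: *Fix shocks satisfying (a.2) and (S), a scale $\omega_t$, and $Q\ge1$. Let $t_i\to\infty$, and let either $\lambda_i\equiv1$ or $\lambda_i\to\infty$, with $\Omega_i\equiv\lambda_i\omega_{t_i}=o(t_i)$. Suppose that labor supply paths indexed by $i$ satisfy*

$$|y_r|+r|e_r|\le K\lambda_i\omega_r\qquad(r\le Qt_i). \tag{c.2}$$

*Then along a subsequence $y_{\lfloor\rho t_i\rfloor}/\Omega_i$ and $\xi_{\lfloor\rho t_i\rfloor}/\Omega_i$ converge uniformly on $[0,Q]$ to absolutely continuous functions $Y$ and $f$. These satisfy $Y(0)=0$ and*

$$Y'=f'+aY/\rho+Z,\qquad\text{where}\quad \int_0^\rho Z=\lim_i\ \Omega_i^{-1}\sum_{r<\rho t_i}\chi_re_r. \tag{c.3}$$

*If $\Omega_i=\psi_{t_i}$ for all $i$, then $\int f'^2\le2\Sigma$. In the other cases $f=0$.*

PROOF: By (c.1) and (c.2), both $|b_r-n^*|$ and $|n_r-n^*|$ are at most $K\lambda_i\omega_r/r$. Fix a small $\theta>0$. These deviations tend to zero uniformly for $\theta t_i\le r\le Qt_i$. Their sum is $O(\Omega_i)$ over all $r\le Qt_i$, and is at most $K\theta^{1/2}\Omega_i$ over $r\le\theta t_i$.

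For $t\ge\theta t_i$, expand (a.7) to first order about the steady state. The total remainder is at most $(K\theta^{1/2}+o(1))\Omega_i$. Apply Lemma 1 as in the derivation of (a.8), and multiply by $p=(1,-1)$. Up to an error of the same size,

$$y_t=\xi_t+\sum_{r<t}\big(a\,y_r/r+\chi_re_r\big).$$

For $t\le\theta t_i$ both sides are at most $K\theta^{1/2}\Omega_i$ in modulus. As $\theta$ is arbitrary, the equation holds with error $o(\Omega_i)$ uniformly for $t\le Qt_i$.

By (c.2), the rescaled sums are asymptotically equicontinuous, and their limits have densities bounded by $K\rho^{\nu-1}$. The lemma follows from the Arzelà–Ascoli theorem and (S). *Q.E.D.*

The same bounds show that $W''_{jt}(n)\to-C$ as $i\to\infty$ and $n\to n^*$, uniformly for $\theta t_i\le t\le Qt_i$. We use this below to identify $Z$.

LEMMA 3: *Consider the contrarian rule or the economy of Section 4. Fix a scale and a number $D>0$. Suppose the probability of convergence to $n^*$ does not tend to one as $T\to\infty$. Then for some shock sequence there are starting dates $T_i\to\infty$ and dates $t_i\ge T_i$, with $T_i/t_i\to\rho_0$, to which Lemma 2 applies with $\lambda_i=Q=1$. The limit satisfies*

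$$Y(\rho_0)=0,\qquad |Y(\rho)|\le D\rho^\nu\ \text{ on }[\rho_0,1],\qquad |Y(1)|=D. \tag{c.4}$$

PROOF: The returns in the record up to date $T$ all equal one. For $r\le T$, therefore, $r|b_r-n^*|$ is at most $K(1+\max_j|\sum_{z<r}1_{jz}\varepsilon_z|)$. Thus (c.2) holds before $T$. Also, by Chebyshev's inequality, the event

$$\mathcal G_T=\{|y_T|\le\psi_T(\log\log T)^{-1/4}\}$$

has probability tending to one.

From date $T$ on, the contrarian rule has $r|e_r|\le K\psi_r$. The economy of Section 4 has $r|e_r|\le|y_r|$, because $b_{0r}$ lies between $b_{1r}$ and $b_{2r}$. In either case, if $|y_t|<D\omega_t$ for all $t\ge T$, then (c.1) implies convergence to $n^*$.

So the probability that $\mathcal G_T$ holds and this bound is violated does not tend to zero. By Fatou's lemma, with positive probability both occur for infinitely many $T$. Take such a shock sequence satisfying (a.2) and (S), and let $t_i$ be the first violation for starting date $T_i$. *Q.E.D.*

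**PROOF OF THEOREM 3:** Put $\mu=a-1/2$ and $c=2a\sqrt{2\kappa/C}$. By (a.13), the inequality $\kappa>\kappa^*$ is equivalent to $c^2>\mu\Sigma$. We may therefore choose $0<D<c/\mu$ with

$$4cD-2\mu D^2>2\Sigma.$$

If the theorem is false, apply Lemma 3 with $\omega_t=\psi_t$. Assume $Y(1)=D$, the other sign being symmetric. Let $\rho_1\ge\rho_0$ be the last zero of $Y$.

On compact subintervals of $(\rho_1,1]$ we eventually have $b_{1r}>b_{2r}$. There the rule gives

$$\chi_re_r=-|\chi_r|\big(\sqrt{2\kappa/C}+o(1)\big)\phi_r.$$

Hence $Z=-c/\sqrt\rho$ by (a.13). Put $\rho=e^\tau$ and $X(\tau)=Y(\rho)/\sqrt\rho$, which lies in $(0,D]$. Equation (c.3) becomes $\sqrt\rho\,f'=\dot X+c-\mu X$. Thus

$$2\Sigma\ge\int_{\log\rho_1}^0(\dot X+c-\mu X)^2\,d\tau.$$

The integrand is at least $(c-\mu D)^2+2\dot X(c-\mu X)$, and the last term has bounded integrals over intervals. The range of integration is therefore finite. So $\rho_1>0$ and $X(\log\rho_1)=0$.

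The integrand is also at least $4\dot X(c-\mu X)$, whose integral is $4cD-2\mu D^2>2\Sigma$. This is a contradiction. *Q.E.D.*

**PROOF OF THEOREM 4:** For $r\ge T$, let $\alpha_r\in\{\alpha,1\}$ be the fraction of agents using the sunspot. Then $e_r=-(1-\alpha_r)(b_{s_r,r}-b_{0r})$. On a path converging to $n^*$, or at dates of order $t_i$ in Lemma 2, the first-order conditions give

$$b_{1r}-b_{0r}=(q_2+o(1))\frac{y_r}r,\qquad b_{2r}-b_{0r}=-(q_1+o(1))\frac{y_r}r,$$

$$L_r=\Big(\frac{Cq_1q_2}2+o(1)\Big)\frac{y_r^2}r. \tag{d.1}$$

Thus $\chi_re_r=-(1-\alpha_r)(\chi_r^++o(1))\,y_r/r$, where $\chi_r^+$ equals $\eta/q_{s_r}$ if $s_r\ne s_{r-1}$ and zero otherwise. This variable is nonnegative and has mean $a$. After the rescaled starting date, (c.3) therefore takes the form

$$Y'=f'+\beta(\rho)\,Y/\rho,\qquad \beta\le\beta(\rho)\le a. \tag{d.2}$$

We may take $\beta(\rho)=\beta$ on any interval throughout which $\alpha_r=\alpha$ for large $i$. Likewise we may take $\beta(\rho)=a$ where $\alpha_r=1$.

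For $\beta<1/2$, put $D_*^2=2\Sigma/(1-2\beta)$. Note that $P^*=Cq_1q_2D_*^2/2$.

*Survival.* In case (i), take $\omega_t=\psi_t$, and choose $D>D_*$ with $Cq_1q_2D^2/2<\liminf P_t/\log\log t$. In case (ii), take $D=1$ and $\omega_t=t^\nu$, with $\beta<\nu<\min\{1,(1+\gamma)/2\}$.

If the steady state does not survive, Lemma 3 supplies a limit satisfying (c.4). By (d.1) the penalty is not exceeded, so $\beta(\rho)=\beta$ on $(\rho_0,1)$. Since $\beta<\nu$, we have $\rho^{-\beta}Y(\rho)\to0$ as $\rho\downarrow\rho_0$, even if $\rho_0=0$. Hence

$$Y(1)=\int_{\rho_0}^1\rho^{-\beta}f'(\rho)\,d\rho.$$

In case (i) the Cauchy–Schwarz inequality gives $|Y(1)|\le D_*<D$. In case (ii), $f=0$ and so $Y(1)=0$. Both conclusions contradict (c.4).

*Failure.* Fix $T$. We show that convergence to $n^*$ forces $y_t=O(\psi_t)$, and then that this bound is almost surely incompatible with convergence.

LEMMA 4: *In the economy of Section 4, consider a path that satisfies (a.2) and (S) and converges to $n^*$.*

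*(a) If $te_t=O(\omega_t)$ for a scale $\omega_t$, then $y_t=O(\omega_t)$.*

*(b) If $\beta>1/2$ and $y_t/\psi_t$ is unbounded, then $\limsup\log|y_t|/\log t\ge\beta$.*

PROOF: In (a), suppose $y_t/\omega_t$ is unbounded, and put $\vartheta=a$. In (b), put $\omega_t=\psi_t$ and $\vartheta=\beta$. Call $t$ a *peak* if $|y_t|/\omega_t$ is at least as large as all its earlier values. Fix a real number $Q>1$ with $Q^{\vartheta-\nu}>2$. We claim that after every sufficiently late peak $t$, this ratio doubles by date $Qt$.

Otherwise, apply Lemma 2 at peaks $t_i$ where it does not, with $\lambda_i=|y_{t_i}|/\omega_{t_i}\to\infty$. Here $\Omega_i=|y_{t_i}|=o(t_i)$ because the path converges. The limit has $f=0$, $|Y(1)|=1$, and $|Y(Q)|\le2Q^\nu$. In (a) we have $Z=0$, and in (b) we have (d.2). Either way $|Y(Q)|\ge Q^\vartheta$, a contradiction.

The first date of doubling is again a peak. Iteration gives $\limsup\log|y_t|/\log t\ge\nu+\log2/\log Q$. Letting $Q^{\vartheta-\nu}$ decrease to 2 shows that the limit superior is at least $\vartheta$. This proves (b). It also proves (a), since $a>1$ and $y_t=O(t)$. *Q.E.D.*

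On a convergent path, $e_t\ne0$ at a date $t\ge T$ requires $L_t\le P_t$. By (d.1), $t|e_t|\le K\sqrt{tP_t}$ for large $t$. In case (i), Lemma 4(a) gives $y_t=O(\psi_t)$.

In case (ii) we may assume $\gamma>0$. Lemma 4(a) then gives $y_t=O(t^{(1+\gamma)/2})$. Since $(1+\gamma)/2<\beta$, Lemma 4(b) again gives $y_t=O(\psi_t)$.

Now fix an integer $Q\ge2$. Let $h(\rho)$ be the positive multiple of $\rho^{-\beta}$ on $[1,Q]$ for which $\int_1^Qh^2=2\Sigma$, and let $h=0$ elsewhere. Let $\iota_t$ be the sign of $y_t$, taken positive at zero. The sum

$$X_t=\sum_{t\le r<Qt}h(r/t)\,\ell_{s_r}\varepsilon_r$$

is independent of the shocks before $t$, and has variance asymptotic to $2\Sigma^2t$. Apply (a.3) and the conditional Borel–Cantelli lemma along $t=Q^i$. Almost surely, $\limsup\iota_tX_t/\psi_t\ge2\Sigma$.

By (S) and summation by parts, there are then dates $t_i$ along which $\iota_{t_i}\xi_{\lfloor\rho t_i\rfloor}/\psi_{t_i}$ converges to a function $f$ with

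$$\int hf'\ge2\Sigma,\qquad \int f'^2\le2\Sigma.$$

Equality holds in the Cauchy–Schwarz inequality, so $f'=h$.

Suppose this path converges to $n^*$. Apply Lemma 2 at the dates $t_i$ with $\Omega_i=\psi_{t_i}$, on successively longer intervals, and multiply by $\iota_{t_i}$. We obtain a solution of (d.2) on $(0,\infty)$ with $f'=h$, $Y(1)\ge0$, and $|Y(\rho)|\le K\sqrt\rho$. Integrating,

$$Y(Q)\ge Q^\beta\Big(2\Sigma\int_1^Q\rho^{-2\beta}d\rho\Big)^{1/2}>0. \tag{d.3}$$

In case (ii), $Y(\rho)\ge Y(Q)(\rho/Q)^\beta$ for $\rho\ge Q$. Since $\beta>1/2$, this contradicts the bound on $Y$.

In case (i), define $0\le D_0<D_*$ by $Cq_1q_2D_0^2/2=\limsup P_t/\log\log t$. By (d.3), $Y(Q)^2/Q\ge D_*^2(1-Q^{2\beta-1})$, which exceeds $D_0^2$ if $Q$ was chosen large enough. Wherever $Y>D_0\sqrt\rho$, (d.1) shows that all agents use the sunspot, so $\beta(\rho)=a$. For $\rho\ge Q$ the ratio $Y/\sqrt\rho$ is then increasing, and this condition persists. Hence $Y(\rho)=Y(Q)(\rho/Q)^a$, which again contradicts the bound on $Y$. *Q.E.D.*
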